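# The TAP free entropy of spiked matrix models with structured noise: global maximizers and adaptive estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Thouless-Anderson-Palmer (TAP) free entropy proposed by Barbier, Camilli, Mondelli and Xu for a rank-one signal in rotationally invariant noise. The signal has bounded centered i.i.d. entries, and the noise has a Hölder continuous limiting spectral density. We compute the global maximum of this non-concave random function at every signal-to-noise ratio (SNR). When the scalar replica potential has a unique maximizer, and apart from at most one further SNR, all near-maximizers asymptotically agree up to sign and solve the TAP equations. For trace ensembles under mild conditions, including all confining polynomial potentials, the maximum is minus the mutual information. At the same SNRs as above, the maximizer then reproduces the Bayes estimator. Its error can also be approached without knowing the prior or the noise law, given a bound on the signal entries, a consistent estimate of the SNR and a logarithmic convergence rate for the spectrum. We make no claim of polynomial running time.

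## I. Introduction

A basic model for principal component analysis (PCA) asks for the recovery of $x\in\mathbb R^N$ from

$$Y=\frac{\lambda}{N}xx^\intercal+Z,\tag{1}$$

where $\lambda>0$ is the SNR and $Z$ is symmetric noise. For Gaussian Wigner noise, the mutual information and the minimum mean-square error (MMSE) are known [4]. Rotationally invariant noise allows an arbitrary spectrum. Spectral estimators remain tractable in that case [3], but the log-likelihood is no longer quadratic in $x$.

Extending [2], Barbier, Camilli, Mondelli and Xu [1] argued that the posterior nevertheless behaves like a quadratic spin glass whose couplings are a pre-processed matrix $J(Y)$. With the adaptive TAP formalism [5] they derived a free entropy, which is a function of a candidate posterior mean $m\in\mathbb R^N$. They also proposed a damped iteration to find its stationary points. The derivation is heuristic, as is the replica analysis of the rectangular model in [7]. Dudeja, Liu and Ma [6] proved a state evolution for orthogonal approximate message passing, which has the same fixed points, and showed its optimality within a class of iterative algorithms.

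These works leave open whether the TAP free entropy is a valid objective function. It is not concave, and when the noise spectrum has gaps the top eigenvalue of $J(Y)$ can be asymptotically degenerate. Several of its stationary points may compete, and the experiments in [1] discard runs that miss the desired one. Does the largest TAP value select the Bayes estimator? Can it also select the prior?

For Gaussian noise and a Rademacher signal, Fan, Mei and Montanari [8] answered the first question at large SNR. Local results hold for all $\lambda>1$ [9, 10]. For orthogonally invariant spin glasses without a spike, the TAP equations and the replica symmetric free energy are known in high-temperature regimes [11, 12], and [13] gives the Ising pressure at all temperatures. A TAP variational formula for general spectra is known for spherical spins [14].

### A. Our contributions

Throughout, the prior is bounded and centered and the noise density is Hölder continuous. An SNR is *regular* if the replica potential has a unique maximizer and a non-degeneracy condition holds. The latter fails for at most one SNR.

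*i)* We find the global maximum of the TAP free entropy at every SNR, with no Plefka-type restriction on $m$. At regular SNR, its near-maximizers asymptotically coincide up to sign and behave coordinatewise like the posterior mean of a scalar Gaussian channel (Theorem 1).

*ii)* For trace ensembles satisfying condition (T) below, with any number of cuts, the maximum is minus the mutual information. At regular SNR the maximizer gives the Bayes estimator, whether or not there is a statistical-to-computational gap (Theorem 2).

*iii)* At regular SNR, maximizing also over the prior approaches the same error, with $J$ estimated from the data. This needs a bound on the entries, a consistent estimate of $\lambda$ and a logarithmic rate for the spectrum (Theorem 3).

*iv)* A sufficiently damped TAP iteration never falls below its initial TAP value (Theorem 4). We do not prove that it reaches the global maximizer from the PCA initialization.

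The proof compares two bounds. Under pure noise, a comparison inequality for Haar matrices controls the exponential moment of the TAP maximum. With a spike, posterior means have large TAP value. The relative entropy of the eigenvectors of $Y$ connects the two. No I-MMSE relation is available, so we find the overlap by rotating $Y$ in planes generated by the signal.

Several tools are borrowed. The comparison inequality plays the role of the exponential Slepian-Gordon inequalities [20]. The use of many replicas comes from Subag and Chen-Panchenko-Subag [15]; see also [16]. We also use pinning [17], Bolthausen's convergence argument [18], and a sum rule of the kind obtained by Gamboa, Nagel and Rouault [19]. Empirical Bayes PCA for Gaussian noise was developed in [21].

## II. Setting

Let $\mathcal P_K$ be the set of laws on $[-K,K]$ with mean zero and variance one. The signal $x$ has i.i.d. entries with law $P_X\in\mathcal P_K$. The noise $Z$ is independent of $x$, and its law is invariant under orthogonal conjugation. Its operator norm is bounded by a constant with probability tending to one. Its empirical spectral distribution (ESD) converges in probability to a law $\rho$ with a Hölder continuous density on $\mathbb R$. The letter $C$ denotes constants independent of $N$.

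**Spectral quantities.** The Stieltjes transform $g(z)=\int\rho(dy)/(z-y)$ is bounded and continuous on the closed upper half-plane. Put

$$\phi(y)=|1-\lambda g(y+i0)|^2,\qquad J=1-\phi,\qquad A=\phi(Y).$$

By [6, Lemma 1], the spectral measure of $Y$ in the direction $x/\sqrt N$ converges in probability to a law $\nu$ with Stieltjes transform $g/(1-\lambda g)$, and

$$\phi(y)\,\nu(dy)=\rho(dy).\tag{2}$$

Our $J$ equals the pre-processing function of [1] on $\operatorname{supp}\rho$ (see the appendix of [1]), and both equal $1$ at the outliers created by the spike. The two choices of $J(Y)$ are therefore asymptotically equal when $Z$ has no outliers.

A *profile* is a bounded continuous $\phi\ge0$ together with a compactly supported law $\nu$ satisfying (2). The following definitions make sense for any profile. Equation (2) gives $\chi_0:=\mathbb E_\rho\phi^{-1}\le1$, so $\zeta:=\frac12\mathbb E_\rho\log\phi$ is finite.

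**The TAP free entropy.** The Onsager term is

$$G(\chi)=\frac12\inf_{\theta>0}\big[(1+\theta)\chi-\mathbb E_\rho\log(\phi+\theta)\big]-\frac{1+\log\chi}{2},\qquad 0<\chi\le1,$$

with $G(0)=0$. The optimal $\theta(\chi)$ solves $\mathbb E_\rho(\phi+\theta)^{-1}=\chi$ if $\chi<\chi_0$, and is zero otherwise. Thus $G(1)=-\zeta$. Set

$$\gamma(\chi)=-2G'(\chi)=\chi^{-1}-1-\theta(\chi).$$

For $\chi<\chi_0$ this is $-\mathcal R_{J(Z)}(\chi)$ in the notation of [1], and

$$\gamma'(\chi)=-\frac{w}{\chi^2(1+w)},\qquad w:=\chi^{-2}\mathbb E_\rho(\phi+\theta)^{-2}-1\ge0.\tag{3}$$

Hence $\gamma$ is continuous and nonincreasing from $\mathbb E_\rho\phi-1$ to $0$, and $G$ is convex, nonincreasing and $C^1$ on $[0,1]$.

Let $\Lambda(h,s)=\log\int e^{hy-sy^2/2}P_X(dy)$ and $\eta=\partial_h\Lambda$. Define

$$S(m)=\sup_{h\in\mathbb R^N,\,s\in\mathbb R}\Big[h\cdot m-\frac{sN}{2}-\sum_i\Lambda(h_i,s)\Big].$$

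Then $S\ge S(0)=0$. Taking $h=sm$ and $s\to\infty$ shows that $S=\infty$ outside the ball $|m|^2\le N$. On this ball, with $\chi_m=1-|m|^2/N$, let

$$\Phi(m)=\frac12m^\intercal J(Y)m-S(m)+NG(\chi_m).\tag{4}$$

Up to an additive constant, this is the TAP free entropy of [1] with its second-moment constraint imposed and its auxiliary parameters optimized. Their parameter $c$ is our $1+\theta$. The function $\Phi$ is upper semicontinuous, and $\max\Phi/N$ is bounded.

We write $\Phi^{\rm all}$ for the supremum of (4) over all priors in $\mathcal P_K$. Both functions change by $o(N)$, uniformly in $m$, when a matrix $Y$ of bounded norm changes by $o(1)$ in operator norm.

**The replica potential.** Consider the channel $H=\gamma X+\sqrt\gamma\,\xi$, with $X\sim P_X$ and $\xi\sim\mathcal N(0,1)$. Let $\mathsf i(\gamma)$ and $\mathrm{mmse}(\gamma)$ be its mutual information and MMSE. By [22], $\mathsf i'=\mathrm{mmse}/2$ and $\mathrm{mmse}'=-\mathbb E\eta'^2$, where $\eta'=\partial_h\eta(H,\gamma)$. Put

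$$f(\chi)=G(\chi)+\tfrac12\chi\gamma(\chi)-\mathsf i(\gamma(\chi)),\qquad f_*=\max_{[0,1]}f.$$

We call $\lambda$ *regular* if $f$ has a unique maximizer $\chi_*$ and $\phi$ takes at least three values on $\operatorname{supp}\rho$. We then write $q_*=1-\chi_*$ and $\gamma_*=\gamma(\chi_*)$.

The second condition fails for at most one $\lambda$. Indeed, if it failed for two, then $\operatorname{Re}g$ and $|g|$, and hence $g$, would be constant on an interval. The reflection principle excludes this.

**Lemma 1.** *(a) Some maximizer of $f$ solves the fixed point equation $\chi=\mathrm{mmse}(\gamma(\chi))$ of [1]. It satisfies either $\chi=1$, or $\theta,\gamma>0$ and*

$$w\,(\chi^{-2}\mathbb E\eta'^2-1)\le1.\tag{5}$$

*With $\iota(\chi)=\inf_{\gamma\ge0}[\gamma\chi/2-\mathsf i(\gamma)]$, we have $G+\iota\le f$ and $\max(G+\iota)=f_*$.*

*(b) Let $\mu\ll P_X^{\otimes N}$ be a product law with mean $m$ and $\mathbb E_\mu|x|^2=Nv$. There is $m'$ with $|m'-m|\le C|v-1|\sqrt N$ and $S(m')\le \mathrm{KL}(\mu\|P_X^{\otimes N})+C|v-1|N$.*

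*Proof.* (a) Away from $\chi_0$ we have $f'=\frac12\gamma'\,[\chi-\mathrm{mmse}(\gamma)]$. A bounded prior is not Gaussian, so $0<\mathrm{mmse}(\gamma)<1/(1+\gamma)$ for $\gamma>0$. The bracket is therefore negative near $0$, positive on $[\chi_0,1)$ and zero at $1$.

If $\phi$ is not $\rho$-a.s. constant, then $\gamma'<0$. A maximizer is then either $1$ or a zero of the bracket in $(0,\chi_0)$ at which its derivative is nonnegative. By (3), this last condition is (5). If $\phi$ is $\rho$-a.s. constant, then $w=0$, $f$ is constant on $[0,\chi_0]$, and $\chi=\mathrm{mmse}(\gamma(\chi_0))$ works. Finally, $G+\iota\le f$ by definition, with equality at fixed points because $\mathsf i$ is concave.

(b) For $v=1$ this is the Gibbs variational principle. Otherwise, mix each factor of $\mu$ with $P_X(\cdot\mid X^2<1)$ or $P_X(\cdot\mid X^2>1)$. A weight at most $C|v-1|$ restores $v=1$, and relative entropy is convex. ∎

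## III. The global maximum of the TAP free entropy

A *near-maximizer* is a sequence of random vectors in the ball with $\Phi(m)\ge\max\Phi-o_P(N)$. It may depend on $x$. By changing it on an event of vanishing probability, we can take the error to be a deterministic $o(N)$.

**Theorem 1 (TAP variational principle).** *For every $\lambda>0$, $\max\Phi/N\to f_*$ in probability. If $\lambda$ is regular, then the following hold.*

*(a) Any two near-maximizers satisfy $\min_\pm|m\pm m'|^2=o_P(N)$.*

*(b) Every near-maximizer, multiplied by a suitable random sign, satisfies*

$$\big|m-\eta(J(Y)m+\gamma_*m,\gamma_*)\big|^2=o_P(N),$$

*and the empirical law of $(x_i,m_i)$ converges in probability to that of $(X,\eta(\gamma_*X+\sqrt{\gamma_*}\xi,\gamma_*))$.*

Subsections A–C hold for any profile. We repeatedly use the entropy inequality

$$\mathbb E_PT\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^T.\tag{6}$$

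### A. Exponential moments under pure noise

The following inequality is proved in the Appendix.

**Proposition (comparison).** *Let $a_1,\dots,a_N\in[a_-,a_+]\subset(0,\infty)$ and $\theta\ge0$. Define $p$ by $(p+\theta)^{-1}=N^{-1}\sum_i(a_i+\theta)^{-1}$. Let $O$ be Haar orthogonal and $u$ uniform on the unit sphere. For every function $F$ from the ball $|m|^2\le N$ to $[-\infty,\infty)$ that is bounded above,*

$$\mathbb E\sup_me^{F(m)-\frac12\sum_ia_i(Om)_i^2}\le e^{CN^{3/4}}\prod_i\Big(\frac{1+\theta/a_i}{1+\theta/p}\Big)^{1/2}\max_{0\le\ell\le\sqrt N}\mathbb E\sup_me^{F(m)-\frac p2|m-\ell u|^2},$$

*where $C$ depends only on $a_\pm$.*

**Lemma 2.** *Let $Y=O^\intercal DO$, with $O$ Haar and $D$ a deterministic diagonal matrix whose ESD tends to $\rho$. For $0\le\epsilon\le1$,*

$$\log\mathbb E\exp\max_m\big[(1+\epsilon)\Phi(m)-\epsilon Nf(\chi_m)\big]\le N(-\zeta+C\epsilon^2)+o(N).$$

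*Moreover, $\log\mathbb E\exp\sup\Phi^{\rm all}\le-N\zeta+o(N)$.*

*Proof.* Cover the ball by finitely many shells $|\chi_m-\chi|\le\delta$ with $\chi>0$. It suffices to treat one shell. The errors caused by its width vanish with $\delta$, uniformly in $\chi$, and we omit them. Write $\theta=\theta(\chi)$, $\gamma=\gamma(\chi)$, $p=1+\gamma$ and $b=1+\epsilon$.

Apply the Proposition with $F=-bS$ on the shell, eigenvalues $b(\phi(D_{ii})+\delta')$ and parameter $b\theta$. The shift by $\delta'$ costs at most $e^{\delta'N}$. For large $N$, the coefficient of $|m-\ell u|^2/2$ is at least $bp$, so we may replace it by $bp$. As $N\to\infty$ and then $\delta'\to0$, the normalized logarithm of the prefactor tends to

$$k_0=\tfrac12\mathbb E_\rho\log(1+\theta/\phi)-\tfrac12\log(1+\theta/p).$$

Given $\ell$, define $s\in[0,p]$ by $Ns(1+s)=p^2\ell^2$. Then $p\ell u=\sqrt s\,z$, with $z$ uniform on the sphere $|z|^2=N(1+s)$. The definition of $S$ gives

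$$-S(m)-\frac p2|m-\ell u|^2\le\sum_i\Lambda(\sqrt s z_i,s)+\frac N2\Big[s-\frac{s(1+s)}p-p(1-\chi)\Big].$$

The function $\exp(b\sum_i\Lambda(\sqrt s z_i,s))$ is convex in $z$, so its spherical mean increases with the radius. Its mean on our sphere is thus at most its standard Gaussian mean divided by the Gaussian probability of $|z|^2\ge N(1+s)$. That probability is at least $\exp(-\frac N2[s-\log(1+s)]-O(\log N))$.

The growth rate of $\mathbb E e^{b\max\Phi}$ on the shell is therefore at most

$$k_0+b\big[G(\chi)-\tfrac\gamma2(1-\chi)\big]+\sup_{0\le s\le p}k(s,b),\tag{7}$$

where

$$k(s,b)=\frac b2\Big[s-\frac{s(1+s)}p\Big]+\frac{s-\log(1+s)}2+\log\mathbb E e^{b\Lambda(\sqrt s\xi,s)}.$$

The last term vanishes at $b=1$, so

$$\partial_sk(s,1)=\frac{(1+2s)(\gamma-s)}{2p(1+s)},\qquad k(s,1)\le\frac{\gamma-\log p}{2}-\frac{(s-\gamma)^2}{4p}.$$

Next, $\partial_bk(s,1)=s-s(1+s)/(2p)-\mathsf i(s)$ is Lipschitz in $s$ and equals $\gamma/2-\mathsf i(\gamma)$ at $s=\gamma$. Also $\partial_b^2k$ is bounded. Hence

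$$\sup_sk(s,b)\le\frac{\gamma-\log p}{2}+\epsilon\Big(\frac\gamma2-\mathsf i(\gamma)\Big)+C\epsilon^2.$$

Substituting in (7) and using $p+\theta=1/\chi$ gives $-\zeta+\epsilon f(\chi)+C\epsilon^2$, as required.

For $\Phi^{\rm all}$, take $b=1$. A supremum over priors now appears in front of $\sum_i\Lambda$. We have $|\Lambda(h,s)|\le K|h|+sK^2/2$, and $\mathcal P_K$ is weakly compact. So finitely many priors approximate every $\Lambda$ within $\delta(1+h^2)$, uniformly for $0\le s\le p$. Summing over these priors costs a constant times $e^{C\delta N}$. ∎

The left sides in Lemma 2 are $O(N)$ uniformly in $D$. The bounds therefore also hold on average over a random $D$ whose ESD converges in probability.

### B. Posterior means as trial points

Consider any joint law of $x\sim P_X^{\otimes N}$, a diagonal $D$ and an orthogonal $O$, and put $Y=O^\intercal DO$. Define

$$I_N=I(x;D,O),\qquad\mathcal K_N=\mathbb E\,\mathrm{KL}(P_{O|D}\,\|\,\mathrm{Haar}).$$

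We call the model *balanced* if the ESD and the spectral measure of $x/\sqrt N$ converge in probability to $\rho$ and $\nu$, and

$$I_N+\mathcal K_N\le N\zeta+o(N).\tag{8}$$

**Lemma 3.** *In a balanced model there are $\sigma$-fields $\mathcal G\supset\sigma(D,O)$ and random vectors $m'$ such that, with $\bar m=\mathbb E[x|\mathcal G]$ and $\Sigma=\mathrm{Cov}(x|\mathcal G)$,*

$$\mathbb E\|\Sigma\|_F^2=o(N^2),\qquad\mathbb E|m'-\bar m|^2=o(N),\qquad\mathbb E\Phi(m')\ge-I_N-o(N).$$

*Proof.* Round the entries of $x$ to a finite grid $\mathcal A$ of mesh $\delta$, obtaining $\tilde x$. Reveal entries of $\tilde x$ at independent uniform indices. The successive reductions in the average entropy of an entry sum to at most $\log|\mathcal A|$. Hence some deterministic set $U$ with $|U|\le\sqrt N$ satisfies

$$N^{-2}\sum_{i,j}I(\tilde x_i;\tilde x_j\mid D,O,\tilde x_U)\to0.$$

Let $\mathcal G=\sigma(D,O,\tilde x_U)$. By Pinsker's inequality, $\tilde\Sigma=\mathrm{Cov}(\tilde x|\mathcal G)$ has $\mathbb E\|\tilde\Sigma\|_F^2=o(N^2)$. It differs from $\Sigma$ by $O(\delta N)$ in trace norm.

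Let $\mu$ be the law of $x$ given $\mathcal G$, with marginals $\mu_i$, and put $\mathrm{TC}=\mathrm{KL}(\mu\|\otimes_i\mu_i)$. Obtain $m'$ by applying Lemma 1(b) to $\otimes_i\mu_i$. Here $v\to1$ in $L^2$. The chain rule gives

$$\mathbb ES(m')+\mathbb E\,\mathrm{TC}\le I_N+o(N).\tag{9}$$

We now bound $\mathrm{TC}$ from below. Fix $k$ and draw $k+1$ conditionally independent copies of $\tilde x$. Put $W=(\tilde x^0,\dots,\tilde x^k)E$, where the $k$ columns of $E$ are orthonormal and orthogonal to $(1,\dots,1)$. Each copy has squared norm $N\mathbb E\tilde x_1^2+o_P(N)$. Distinct copies have inner product $|\mathbb E[\tilde x|\mathcal G]|^2+o_P(N)$. Thus

$$\hat\chi:=\min\{1,\lambda_{\min}(W^\intercal W)/N\}=\chi_{m'}+O(\delta)+o_P(1).$$

Consider

$$T=-\tfrac12\operatorname{Tr}W^\intercal AW-kN\big[G(\hat\chi)-\hat\chi/2\big].$$

For a uniform orthonormal $k$-frame $Q$ and $B\succ0$, one has $\mathbb E\det(Q^\intercal BQ)^{-N/2}=(\det B)^{-k/2}$. This is the normalization of the matrix angular Gaussian law [23]. Since $\det M\le e^{\operatorname{Tr}M-k}$ for positive $k\times k$ matrices, it implies

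$$\mathbb Ee^{-\frac{N\chi}2\operatorname{Tr}Q^\intercal BQ}\le(e\chi)^{-kN/2}(\det B)^{-k/2}.$$

Take $B=\phi(D)+\theta$ and optimize over $\theta>0$. As $A\succeq0$, we obtain $\log\mathbb E_{O\sim\mathrm{Haar}}e^T\le o(N)$ for fixed $W$. The error is uniform in $\hat\chi$ by equicontinuity, and is $o(N)$ on average over $D$.

Let $R$ be the law on $\mathcal A^{k+1}$ that first picks an empirical distribution uniformly, and then a sequence with that distribution uniformly. Every i.i.d. law on $\mathcal A^{k+1}$ is at most $(k+2)^{|\mathcal A|}R$. So the conditional law of the copies has relative entropy at most $(k+1)\mathrm{TC}+N|\mathcal A|\log(k+2)$ with respect to $R^{\otimes N}$. Apply (6), given $D$, with reference law $\mathrm{Haar}\otimes R^{\otimes N}$:

$$\mathbb ET\le\mathcal K_N+(k+1)\mathbb E\,\mathrm{TC}+N|\mathcal A|\log(k+2)+o(N).$$

Both $\mathcal K_N$ and $\mathbb E\,\mathrm{TC}$ are $O(N)$. Divide by $k$, and let $N\to\infty$, then $k\to\infty$, then $\delta\to0$. A diagonal choice of the parameters gives

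$$\mathbb E\,\mathrm{TC}\ge-\mathbb E\big[\tfrac12\operatorname{Tr}A\Sigma+NG(\chi_{m'})-\tfrac N2\chi_{m'}\big]-o(N).\tag{10}$$

By (2), $\mathbb E\,\bar m^\intercal A\bar m+\mathbb E\operatorname{Tr}A\Sigma=\mathbb E\,x^\intercal Ax=N+o(N)$. The expectation on the right of (10) is therefore $\mathbb E[\Phi(m')+S(m')]+o(N)$. Combine this with (9). ∎

### C. Upper bounds in the presence of a spike

Write $\hat x=x/|x|$, with $\hat x=e_1$ if $x=0$. An *invariant model* consists of a diagonal $D$, a unit vector $u$ and an orthogonal $O$ such that:

- $(D,u)$ is independent of $x$, and $\|D\|$ is bounded with probability tending to one;
- the ESD of $D$ and the spectral measure of $u$ converge in probability to $\rho$ and $\nu$;
- given $(x,D,u)$, the matrix $O$ is Haar conditioned on $O\hat x=u$.

The matrix $\lambda\hat x\hat x^\intercal+Z$, with a uniformly chosen eigenbasis, is such a model. This follows by rotating $\hat x$ to $e_1$. It is within $o_P(1)$ of (1) in operator norm, so we use the two interchangeably.

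**Lemma 4.** *An invariant model can be coupled to a balanced model with the same $x$, $D$ and profile, so that the two matrices differ by $o_P(1)$ in operator norm.*

*Proof.* With an independent standard Gaussian vector $\xi$, set

$$z=(\phi(D)+\delta)^{-1/2}\big(\sqrt{\delta N}\,u+\xi\big),\qquad\tilde u=z/|z|.$$

By (2), the spectral measure of $z/\sqrt N$ tends to $(\delta\nu+\rho)/(\phi+\delta)=\nu$. Given $(D,u)$, the relative entropy of $z$ with respect to a standard Gaussian vector has mean $\frac N2\mathbb E_\rho\log(\phi+\delta)+o(N)$. Let $\delta\to0$ slowly.

Partition the spectrum into short intervals whose endpoints are not atoms of $\nu$. Within each spectral block, rotate the component of $u$ into the direction of the component of $\tilde u$. The result is within $o_P(1)$ of $\tilde u$, and a small plane rotation completes the alignment. Shrinking the intervals slowly gives an orthogonal $R$ with $Ru=\tilde u$ and $\|R^\intercal DR-D\|=o_P(1)$.

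Replace $O$ by $RO$. In the new model, $I_N+\mathcal K_N$ is the mean relative entropy of $\tilde u$, given $D$, with respect to the uniform law. Data processing gives (8). ∎

In a balanced model, Lemma 3 and (8) give

$$\mathcal K_N\le N\zeta+\mathbb E\max\Phi+o(N).\tag{11}$$

Lemma 2 and (6) then yield

$$\mathbb E\max_m\big[(1+\epsilon)\Phi(m)-\epsilon Nf(\chi_m)\big]\le\mathbb E\max\Phi+C\epsilon^2N+o(N).$$

Evaluate the left side at a near-maximizer $m$, divide by $\epsilon N$, and let $\epsilon\to0$ after $N\to\infty$. We get

$$\mathbb E\max\Phi/N\le\mathbb Ef(\chi_m)+o(1)\le f_*+o(1).\tag{12}$$

By Lemma 4, this also holds in invariant models.

Equations (11) and (12) give $\mathcal K_N\le N(\zeta+f_*)+o(N)$ in a balanced model. Now let an invariant model have another profile $\phi'$, with constants $\zeta'$ and $f_*'$, while $\Phi^{\rm all}$ is still built from $\phi$. Apply this bound on $\mathcal K_N$ to its balanced version. With (6) and the last assertion of Lemma 2, we obtain

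$$\mathbb E\sup\Phi^{\rm all}/N\le\zeta'+f_*'-\zeta+o(1).\tag{13}$$

### D. A trial point from message passing

We return to (1). Take the maximizer $\chi$ of Lemma 1(a), with its $\theta$ and $\gamma$.

**Lemma 5.** *There are random vectors $m^\circ$ with $\Phi(m^\circ)\ge Nf_*-o_P(N)$ that have both properties in Theorem 1(b), with $\gamma$ in place of $\gamma_*$. If $\chi<1$, then for every $k\ge0$,*

$$\frac{x^\intercal A^km^\circ}{N}\to a_k^*:=\int\frac{\theta\,\phi^k}{\phi+\theta}\,d\nu\quad\text{in probability}.\tag{14}$$

*Proof.* If $\chi=1$, take $m^\circ=0$. Otherwise put

$$\kappa=1/\chi=1+\gamma+\theta,\qquad\bar\eta(h)=\kappa\eta(h,\gamma)-h,\qquad\Psi=\frac{\kappa}{\phi+\theta}-1.$$

Start from $h^0=\gamma x+\sqrt\gamma\,\xi$ and iterate $h^{t+1}=\Psi(Y)\bar\eta(h^t)$.

We use the state evolution of [6, Theorem 1], conditionally on the noise eigenvalues. Let $\Psi$ be continuous with $\mathbb E_\rho\Psi=0$, and let $\bar\eta$ be Lipschitz and $C^1$. That theorem states that the empirical law of $(x,h^0,\dots,h^t)$ converges in $W_2$, in probability, to that of $(X,H_0,\dots,H_t)$, where $H_t=\beta_tX+Z_t$. The variables $(Z_t)_{t\ge1}$ are centered jointly Gaussian and independent of $(X,H_0)$. With $F_t=\bar\eta(H_t)$ and $\alpha_t=\mathbb EXF_t$,

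$$\beta_{t+1}=\alpha_t\mathbb E_\nu\Psi,\qquad\mathbb EZ_{s+1}Z_{t+1}=\alpha_s\alpha_t\mathrm{Var}_\nu\Psi+(\mathbb EF_sF_t-\alpha_s\alpha_t)\mathrm{Var}_\rho\Psi.$$

It requires $\mathbb E\bar\eta'(H_t)=0$ for $t\ge1$, and it allows $\Psi$ to change between steps.

If $(X,H_t)$ has the law of $(X,H_0)$, then $\chi=\mathrm{mmse}(\gamma)$ gives

$$\mathbb E\bar\eta'(H_t)=0,\qquad\alpha_t=\theta,\qquad\mathbb EF_t^2=\theta+\theta^2.$$

Equation (2) gives $\theta\,\mathbb E_\nu(\phi+\theta)^{-j}=\mathbb E_\nu(\phi+\theta)^{1-j}-\mathbb E_\rho(\phi+\theta)^{-j}$. Using $j=1,2$ and the definitions of $\theta$ and $w$, we find

$$\mathbb E_\rho\Psi=0,\qquad\mathrm{Var}_\rho\Psi=w,\qquad\theta\,\mathbb E_\nu\Psi=\gamma,\qquad\theta^2\mathrm{Var}_\nu\Psi=\gamma-\theta w.$$

By induction, every $(X,H_t)$ has the law of $(X,H_0)$.

The covariances $c_t=\mathbb EZ_tZ_{t+1}$ satisfy $c_0=0$ and a recursion $c_{t+1}=\mathcal T(c_t)$. By Hermite expansion given $X$, the map $\mathcal T$ is a power series with nonnegative coefficients. It satisfies $\mathcal T(\gamma)=\gamma$ and, by (5), $\mathcal T'(\gamma)=w\,\mathbb E\bar\eta'^2\le1$. It is constant if $w=0$. Otherwise it is strictly convex, because $\bar\eta$ is not affine. Hence $c_t\uparrow\gamma$.

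For $m^t=\eta(h^t,\gamma)$, the iteration gives

$$h^t-(J(Y)+\gamma)m^t=(A+\theta)m^t-\bar\eta(h^t)=\chi(A+\theta)(h^t-h^{t+1}).$$

The right side is $o(\sqrt N)$ as $N\to\infty$ and then $t\to\infty$. This proves the approximate TAP equation. It also gives (14), by one more step of state evolution with the $\rho$-centered version of $\phi^k/(\phi+\theta)$.

Since $h^t\cdot m^t/N\to\gamma$ and $|m^t|^2/N\to1-\chi$, the same identity gives $m^{t\intercal}J(Y)m^t/N\to\gamma\chi$. The product of the scalar posteriors given $h^t$ has mean $m^t$, normalized second moment $1+o_P(1)$, and relative entropy $N\mathsf i(\gamma)+o_P(N)$ with respect to the prior. Lemma 1(b) provides a nearby point whose normalized TAP value is asymptotically at least $\gamma\chi/2-\mathsf i(\gamma)+G(\chi)=f_*$. Let $t\to\infty$ slowly. ∎

Lemma 5, (12) and (13) with $\phi'=\phi$ imply

$$\max\Phi/N\to f_*,\qquad\sup\Phi^{\rm all}/N\to f_*\qquad\text{in probability}.\tag{15}$$

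At regular $\lambda$, (12) also shows that $|m|^2/N\to q_*$ in probability for every near-maximizer of $\Phi$.

### E. The overlap with the signal

**Lemma 6.** *Let $\lambda$ be regular and $q_*>0$. If $\Phi^{\rm all}(m)\ge Nf_*-o_P(N)$, then $|m\cdot x|/N\to q_*$ in probability.*

*Proof.* Work in the invariant model. Fix integers $i,j\ge0$ and set

$$B=A^i\hat x\hat x^\intercal A^j-A^j\hat x\hat x^\intercal A^i,\qquad Y_\epsilon=e^{-\epsilon B}Ye^{\epsilon B}.$$

The antisymmetric matrix $b=OBO^\intercal$ is a function of $(D,u)$. Hence $Y_\epsilon$ is an invariant model with $u$ replaced by $e^{\epsilon b}u$.

This vector equals $c_{N,\epsilon}(D)u$, where $c_{N,\epsilon}$ is a linear combination of $1,\phi^i,\phi^j$. Its coefficients are smooth functions of $\epsilon$ and of finitely many moments $u^\intercal\phi(D)^ku$. So it converges to a deterministic $c_\epsilon=1+\epsilon\dot c+O(\epsilon^2)$, in the supremum norm. For small $\epsilon$ of either sign, $Y_\epsilon$ has the profile $(\phi_\epsilon,\nu_\epsilon)=(\phi/c_\epsilon^2,\,c_\epsilon^2\nu)$.

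Let $\chi_\epsilon$ maximize $G_\epsilon+\iota$. Since $G_\epsilon\to G$ uniformly and $\iota$ is upper semicontinuous, uniqueness gives $\chi_\epsilon\to\chi_*$. Use $\theta_\epsilon=\theta(\chi_\epsilon)$, computed for $\phi$, as a trial value in $G_\epsilon$. Lemma 1(a) gives

$$f_{*,\epsilon}\le f_*-\frac12\mathbb E_\rho\log\frac{\phi_\epsilon+\theta_\epsilon}{\phi+\theta_\epsilon}.$$

Consequently $\zeta_\epsilon+f_{*,\epsilon}\le\zeta+f_*+c\,\epsilon+o(\epsilon)$, with the same constant $c$ for both signs of $\epsilon$.

Write $a_k=m^\intercal A^k\hat x/\sqrt N$. Then

$$\Phi^{\rm all}(m;Y_\epsilon)=\Phi^{\rm all}(m;Y)-\epsilon Nd(m)+O(\epsilon^2N),\qquad d(m)=a_{i+1}a_j-a_{j+1}a_i.$$

Apply (13) to $Y_\epsilon$ with both signs of $\epsilon$. It shows that $\mathbb Ed(m)\to-c$ for every sequence $m$ as in the statement. Apply this to whichever of $m$ and $m^\circ$ has the larger $d$, and then to whichever has the smaller. We obtain $\mathbb E|d(m)-d(m^\circ)|\to0$.

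Let $\sigma$ denote the shift on sequences. By (14), every subsequential limit in law of $a=(a_k)_{k\ge0}$ satisfies, almost surely,

$$a\wedge\sigma a=a^*\wedge\sigma a^*.$$

Since $\phi$ takes at least three values on $\operatorname{supp}\rho$, the Hankel matrix $(a^*_{i+j})_{0\le i,j\le2}$ is positive definite. Thus $a^*,\sigma a^*,\sigma^2a^*$ are linearly independent. It follows that $a$ and $\sigma a$ both lie in the plane spanned by $a^*$ and $\sigma a^*$.

Write $a=\alpha a^*+\beta\sigma a^*$. Shifting gives $\beta=0$, and then $\alpha^2=1$. Finally, $a_0^*=1-\chi_*=q_*$. ∎

### F. Identification with the posterior mean

**Lemma 7.** *Consider a balanced model whose matrix is within $o_P(1)$ of (1), with the same $x$. Then $I_N/N\to-f_*$. If $\lambda$ is regular and $M=\mathbb E[xx^\intercal|D,O]$, every near-maximizer satisfies $\mathbb E\|mm^\intercal-M\|_F^2=o(N^2)$.*

*Proof.* Lemma 2, (6) and (15) give $\mathcal K_N\ge N(\zeta+f_*)-o(N)$. So $I_N\le-Nf_*+o(N)$ by (8). Lemma 3 gives the reverse inequality, and shows that its vector $m'$ is a near-maximizer.

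At regular $\lambda$ we therefore have $|\bar m|^2/N\to q_*$. Jensen's inequality gives

$$\mathbb E\|M\|_F^2\le\mathbb E\|\bar m\bar m^\intercal+\Sigma\|_F^2=N^2q_*^2+o(N^2).$$

For a near-maximizer that is a function of $(D,O)$,

$$\mathbb E\|mm^\intercal-M\|_F^2=\mathbb E|m|^4-2\mathbb E(m\cdot x)^2+\mathbb E\|M\|_F^2\le o(N^2).$$

Here we used Lemma 6 if $q_*>0$; the case $q_*=0$ is immediate. For an arbitrary near-maximizer, apply this to a measurably chosen point that maximizes $\|mm^\intercal-M\|_F$ over the compact set $\{\Phi\ge\max\Phi-o(N)\}$. ∎

*Proof of Theorem 1.* The value of the maximum is (15). Lemmas 4 and 7 give $\|mm^\intercal-m'm'^\intercal\|_F=o_P(N)$ for any two near-maximizers, which is (a). Taking $m'=m^\circ$ gives (b), since $\eta$ is Lipschitz. ∎

## IV. Information limits for trace ensembles

We now add the following condition to those of Section II.

**Condition (T).** The noise has density proportional to $e^{-\frac N2\operatorname{Tr}V(Z)}$ on matrices with spectrum in $(a_0,\infty)$. Here $-\infty\le a_0<\min\operatorname{supp}\rho$ and $V\in C^1(a_0,\infty)$. Moreover:

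- the set where the density of $\rho$ is positive is a finite union of intervals;
- $\mathcal W(y)=V(y)/2-\int\log|y-y'|\rho(dy')$ is constant on $\operatorname{supp}\rho$, and we normalize this constant to zero;
- the maximum of $|V'|$ on $[\lambda_{\min}(Z),\lambda_{\max}(Z)+\lambda K^2]$ has bounded second moment as $N\to\infty$.

The second item is the usual equilibrium condition. Condition (T) covers confining polynomial potentials with any number of cuts, and Wishart noise whose limiting spectrum stays away from zero.

**Theorem 2 (Bayes optimality).** *Under (T), for every $\lambda>0$,*

$$I(x;Y)/N\to-f_*,\qquad\max\Phi=-I(x;Y)+o_P(N).$$

*If $\lambda$ is regular, every near-maximizer satisfies*

$$N^{-2}\,\mathbb E\big\|mm^\intercal-\mathbb E[xx^\intercal|Y]\big\|_F^2\to0,$$

*and the MMSE $N^{-2}\mathbb E\|xx^\intercal-\mathbb E[xx^\intercal|Y]\|_F^2$ tends to $1-q_*^2$.*

*Proof.* Diagonalize $Y$ with a uniformly chosen eigenbasis. By Lemma 7, it suffices to verify (8). The chain rule gives

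$$\mathbb E\,\mathrm{KL}(P_{Y|x}\|P_Z)=I_N+\mathcal K_N+\mathrm{KL}(P_{\operatorname{spec}Y}\|P_{\operatorname{spec}Z}).\tag{16}$$

*The left side.* Let $Y_t,\phi_t,\nu_t$ correspond to the SNR $t$. The left side of (16) equals

$$\frac N2\mathbb E\operatorname{Tr}[V(Y)-V(Z)]=\frac12\int_0^\lambda\mathbb E\,x^\intercal V'(Y_t)x\,dt=\frac N2\int_0^\lambda\mathbb E_{\nu_t}V'\,dt+o(N).$$

The moment bound in (T) justifies the limit.

*A sum rule.* On the support of $\rho$ we have $V'=2\operatorname{Re}g$. Thus $\phi_t=1-tV'+t^2|g|^2$ and $\partial_t\phi_t=V'+2(\phi_t-1)/t$. This derivative is bounded and $\mathbb E_\rho\phi_t^{-1}\le1$, so Fubini's theorem gives

$$\zeta=\int_0^\lambda\Big[\frac12\mathbb E_\rho\frac{V'}{\phi_t}+\frac{1-\mathbb E_\rho\phi_t^{-1}}{t}\Big]dt.$$

For all but finitely many $t$, the singular part of $\nu_t$ consists of atoms at the solutions $y_j(t)\notin\operatorname{supp}\rho$ of $g(y)=1/t$. There is at most one in each gap, including the right half-line. Taking residues gives

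$$\nu_t(\{y_j\})=-\frac1{t^2g'(y_j)}=\dot y_j.$$

These points appear and disappear only at edges of the support, where $\mathcal W=0$, and there are none for small $t$. Also $\mathcal W'(y_j)=V'(y_j)/2-1/t$. Integrating in $t$ and adding the formula for $\zeta$, we obtain

$$\frac12\int_0^\lambda\mathbb E_{\nu_t}V'\,dt=\zeta+\sum_{j=1}^r\mathcal W(y_j),\tag{17}$$

where $y_1,\dots,y_r$ are the solutions at $t=\lambda$.

*The cost of the outliers.* Let $E$ be the event that the spectrum lies in a fixed large interval, its ESD is within $\delta_N$ of $\rho$, and each $y_j$ is within $\delta_N$ of an eigenvalue. Each $y_j$ is an atom of $\nu$, so $P_Y(E)\to1$ if $\delta_N\to0$ slowly.

Under $P_Z$, condition on the unordered eigenvalues $z_{r+1},\dots,z_N$. The first $r$ then have density proportional to

$$\prod_{j<k\le r}|z_j-z_k|\;e^{-N\sum_{j\le r}\mathcal W_N(z_j)},\qquad\mathcal W_N(z)=\frac{V(z)}2-\frac1N\sum_{i>r}\log|z-z_i|.$$

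Two estimates hold uniformly over conditionings compatible with $E$. Truncating the logarithm from below gives $\mathcal W_N\ge\mathcal W(y_j)-o(1)$ within $\delta_N$ of $y_j$. Continuity of the logarithmic potential of $\rho$ gives $\int\mathcal W_N\,d\rho\to0$.

By the second estimate and Jensen's inequality with respect to $\rho^{\otimes r}$, the normalizing constant is at least $e^{-o(N)}$. Therefore

$$P_Z(E)\le N^r\exp\Big(-N\sum_j\mathcal W(y_j)+o(N)\Big).$$

The last term of (16) is at least $P_Y(E)\log(1/P_Z(E))-\log2$, and hence at least $N\sum_j\mathcal W(y_j)-o(N)$. Together with (17), this gives (8). ∎

## V. From the TAP free entropy to estimators

### A. Unknown prior and unknown noise

The function $\Phi^{\rm all}$ depends on the prior only through $K$. We now remove its dependence on $\rho$. Let $\hat g(z)=N^{-1}\operatorname{Tr}(z-Y)^{-1}$, let $\hat\lambda$ be an estimate of $\lambda$, and put

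$$\hat\phi(y)=\big|1-\hat\lambda\,\hat g(y+i/\log N)\big|^2.$$

Define $\hat\Phi^{\rm all}$ by replacing $\phi$ with $\hat\phi$ and $\rho$ with the ESD of $Y$. For $\delta>0$, let $\hat m_\delta$ maximize

$$\hat\Phi^{\rm all}(m)-\delta|m|^2$$

to within an additive error of one. The small penalty selects a near-maximizer of small norm.

**Theorem 3 (adaptation).** *Suppose that $\lambda$ is regular and $\hat\lambda\to\lambda$ in probability. Suppose that the bounded-Lipschitz distance between the ESD of $Z$ and $\rho$ is $o_P(\log^{-2}N)$. Then*

$$\limsup_{\delta\downarrow0}\ \limsup_{N\to\infty}\ N^{-2}\,\mathbb E\|\hat m_\delta\hat m_\delta^\intercal-xx^\intercal\|_F^2\le1-q_*^2.$$

*Under (T), the right side is the limiting MMSE of a statistician who knows $P_X$, $V$ and $\lambda$.*

*Proof.* The rate assumption, eigenvalue interlacing and uniform continuity of $g$ give

$$\sup_y|\hat g(y+i/\log N)-g(y+i0)|\to0$$

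in probability. Hence $\hat\phi\to\phi$ uniformly.

Restricting the infimum in either Onsager term to $\theta\ge\theta_0$ changes it by at most $\theta_0$. On that range the logarithmic averages converge uniformly. So $\hat\Phi^{\rm all}=\Phi^{\rm all}+o_P(N)$, uniformly on their common domain.

Comparing $\hat m_\delta$ with $m^\circ$ gives

$$\Phi^{\rm all}(\hat m_\delta)-\delta|\hat m_\delta|^2\ge N(f_*-\delta q_*)-o_P(N).$$

With (15), this implies

$$|\hat m_\delta|^2/N\le q_*+o_P(1),\qquad\Phi^{\rm all}(\hat m_\delta)/N\ge f_*-\delta-o_P(1).$$

If $q_*=0$, the first bound suffices. Otherwise, a failure of the theorem would persist along a sequence with $\delta\to0$ and $N\to\infty$ fast enough for both bounds to apply. Along that sequence, Lemma 6 gives $|\hat m_\delta\cdot x|/N\to q_*$. The limiting error is then at most $1-2q_*^2+q_*^2$, a contradiction. ∎

Above the spectral threshold, $\lambda$ need not be known either. Let $y_+=\max\operatorname{supp}\rho$, and suppose that $\lambda g(y_+)>1$ and that the extreme eigenvalues of $Z$ converge to the edges of the support. Then $\lambda_{\max}(Y)$ converges to the solution $y>y_+$ of $g(y)=1/\lambda$ [3]. Hence

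$$\hat\lambda=1\big/\operatorname{Re}\hat g\big(\lambda_{\max}(Y)+i/\log N\big)$$

is consistent, and the estimator uses only $Y$, $K$ and $\delta$.

### B. TAP iterations

The function $S$ is $K^{-2}$-strongly convex, because $\partial_h^2\Lambda\le K^2$. So the denoiser $\mathcal D(h)=\arg\max_z[h\cdot z-S(z)]$ is well defined and Lipschitz. Starting from $m^{-1}=m^0$ with $S(m^0)<\infty$, iterate

$$m^{t+1}=\tau m^t+(1-\tau)\,\mathcal D\big(J(Y)m^t+\gamma(\chi_{m^t})\,m^{t-1}\big).\tag{18}$$

For the Rademacher prior, $\mathcal D=\tanh$, and (18) is the update of [1] whenever $\chi_{m^t}\le\chi_0$. For other priors it differs from that update by enforcing the second-moment constraint in the denoiser.

**Theorem 4 (stability).** *Let $L=\sup\phi$ and $0<1-\tau<1/(3LK^2)$. Then $\Phi(m^t)\ge\Phi(m^0)$ for all $t$, and every limit point of (18) solves $m=\mathcal D(J(Y)m+\gamma(\chi_m)m)$.*

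*If $\lambda$ is regular, then for each $\epsilon>0$ there is $\delta>0$ such that the following holds with probability tending to one. Every trajectory with $\Phi(m^0)\ge N(f_*-\delta)$ stays, for all $t$ and up to sign, within $\epsilon\sqrt N$ of any global maximizer.*

*Proof.* Write $\alpha=1-\tau$ and $m^{t+1}-m^t=\alpha d^t$, with $d^{-1}=0$. Let $h^t$ be the argument of $\mathcal D$ in (18), and put $Q(m)=\frac12m^\intercal J(Y)m+NG(\chi_m)$.

The second term of $Q$ is convex in $m$, so $Q+L|m|^2/2$ is convex. Moreover $\nabla Q(m^t)-h^t=\alpha\gamma(\chi_{m^t})d^{t-1}$, with $0\le\gamma\le L$. Strong convexity of $S$ gives

$$S(m^{t+1})-S(m^t)\le\alpha\Big(h^t\cdot d^t-\frac{|d^t|^2}{2K^2}\Big).$$

Combining these facts,

$$\Phi(m^{t+1})-\Phi(m^t)\ge\Big(\frac{\alpha}{2K^2}-L\alpha^2\Big)|d^t|^2-\frac{L\alpha^2}{2}|d^{t-1}|^2.$$

Summation gives $\Phi(m^t)-\Phi(m^0)\ge\frac\alpha2(K^{-2}-3L\alpha)\sum_{s<t}|d^s|^2$. This proves the first assertion and shows that $d^t\to0$, which identifies the limit points.

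If the last assertion failed, we could choose $\delta_N\to0$ along a subsequence and obtain a near-maximizer that contradicts Theorem 1(a). ∎

## Appendix: Proof of the comparison inequality

We remove one eigenvector at a time. As in Cauchy's projection formula, the maximum of a function along a line is bounded by half its total variation. Constants depend only on $a_\pm$.

**Notation.** By monotone convergence, we may assume that $F$ is finite only on a nonempty finite set. Order $a_1\ge\dots\ge a_N$, and let $v_i$ be the rows of $O$. Let $\Pi_n$ project onto $E_n=\operatorname{span}(v_1,\dots,v_n)$. Define $p_n$ by

$$\frac n{p_n+\theta}=\sum_{i\le n}\frac1{a_i+\theta}.$$

Then $a_n\le p_n\le p_{n-1}$, and

$$p_{n-1}-p_n=\frac{(p_{n-1}-a_n)(p_n+\theta)}{n(a_n+\theta)}.\tag{A1}$$

Put $\beta=N^{1/4}$. For $y\in E_n$, let

$$U_n(y;q)=\max_m\Big[F(m)-\frac12\sum_{i>n}a_i(v_i\cdot m)^2-\frac q2|\Pi_nm-y|^2\Big]+\beta|y|.$$

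With $u$ a uniform unit vector in $E_n$, set

$$M_n(r)=\mathbb Ee^{U_n(ru;p_n)},\qquad\overline M_n=\int_0^\infty M_n(r)\,r\,dr.$$

The left side of the Proposition is $M_1(0)$.

The function $M_n(r)e^{p_nr^2/2-\beta r}$ extends to an even convex function of $r$. Hence $M_n$ is nondecreasing on $[0,\beta/a_+]$, and

$$\int_0^\infty M_n(r)\,dr\le\frac{4a_+}{\beta}\overline M_n,\qquad M_1(0)\le C\,\overline M_1.\tag{A2}$$

**One step.** Fix $n\ge2$, and write $q=p_{n-1}$ and $t=1/a_n-1/q\ge0$. Put

$$B_n=\frac{n^2}{(n-1)^2}\,\frac{q(a_n+\theta)}{a_n(p_n+\theta)},\qquad c_n=\sqrt{B_n}\,e^{(1/B_n-1)/2}\ge1.$$

We claim that

$$\overline M_{n-1}\le(c_n+C/\beta)\,\overline M_n.\tag{A3}$$

If $t=0$, then $M_{n-1}=M_n$. Assume $t>0$, condition on $v_{n+1},\dots,v_N$, and write $U=U_n(\cdot\,;q)$. For a uniform unit vector $u\in E_{n-1}$, the pair $(u,v_n)$ is a uniform orthonormal pair in $E_n$.

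For real $y$ we have $-a_ny^2/2=\max_s[-q(y-s)^2/2-s^2/(2t)]$. Also $|\ell u|\le|\ell u+sv_n|$. Therefore

$$e^{U_{n-1}(\ell u;q)}\le\sup_se^{U(\ell u+sv_n)-s^2/2t}\le\frac12\int_{\mathbb R}\Big|\partial_se^{U(\ell u+sv_n)-s^2/2t}\Big|\,ds.\tag{A4}$$

For fixed $(\ell,s)$, the point $z=\ell u+sv_n$ is uniform on the sphere of radius $r=\sqrt{\ell^2+s^2}$ in $E_n$. Given $z$, we have $v_n=(s/r)(z/r)+(\ell/r)\omega$, with $\omega$ a uniform unit vector in $E_n\cap z^\perp$. Almost everywhere, the derivative of the exponent in (A4) is

$$\frac\ell r\,\omega\cdot\nabla U(z)+\frac sr\,\partial_rU(z)-\frac st.$$

Let $d(z)=|\Pi_nm-z|$ for a maximizer $m$ at $z$. The tangential gradient of $U$ has norm at most $q\,d(z)$. A standard Gaussian vector in dimension $n-1$ has mean norm at least $(n-1)/\sqrt n$. So Jensen's inequality gives

$$\mathbb E_\omega\Big|\frac\ell r\,\omega\cdot\nabla U-\frac st\Big|\le\mathbb E_\xi\Big|\sigma\xi-\frac st\Big|,\qquad\sigma^2=\frac{n\,q^2d(z)^2}{(n-1)^2}.$$

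Two Gaussian integrals now appear:

$$\frac12\int e^{-s^2/2t}\,\mathbb E_\xi|\sigma\xi-s/t|\,ds=\sqrt{1+t\sigma^2},\qquad\frac12\int|s|\,e^{-s^2/2t}ds=t.$$

Take expectations in (A4) and integrate against $\ell\,d\ell=r\,dr$. Enlarging the range $r\ge|s|$ to $r\ge0$, we obtain

$$\overline M_{n-1}\le\int_0^\infty\mathbb E\big[e^U\sqrt{1+t\sigma^2}\big]\,r\,dr+t\int_0^\infty\mathbb E\big[e^U|\partial_rU|\big]\,dr.\tag{A5}$$

By (A1), $t\sigma^2=B_n(q-p_n)d^2$. The inequality $\sqrt y\le\sqrt B\,e^{(y/B-1)/2}$ gives

$$e^{U(z)}\sqrt{1+t\sigma^2}\le c_n\,e^{U(z)+(q-p_n)d^2/2}\le c_n\,e^{U_n(z;p_n)}.$$

So the first term of (A5) is at most $c_n\overline M_n$.

Along a full line through the origin, $U(r)+qr^2/2$ is convex. Hence

$$e^{U(r)}|U'(r)|\le e^{q/2}\big(e^{U(r+1)}+e^{U(r-1)}\big).$$

Integrate over the line and average over its direction. Since $U\le U_n(\cdot\,;p_n)$, the second term of (A5) is at most $C\int_0^\infty M_n$. Now (A2) proves (A3).

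**Multiplying the steps.** Put $b_n=a_n/(a_n+\theta)$ and $\bar b_n=p_n/(p_n+\theta)=n^{-1}\sum_{i\le n}b_i$. All ratios $b_i/b_j$ are bounded uniformly in $\theta$. By (A1), $B_n=(\bar b_n/b_n)(1+O(1/n))$. Also

$$(n-1)\log(\bar b_n/\bar b_{n-1})=b_n/\bar b_n-1+O(1/n).$$

It follows that

$$2\log c_n=n\log\bar b_n-(n-1)\log\bar b_{n-1}-\log b_n+O(1/n).$$

The sum telescopes, and (A2)–(A3) give

$$M_1(0)\le e^{CN/\beta}\prod_i(\bar b_N/b_i)^{1/2}\ \overline M_N.$$

This product is the one in the statement.

Finally, if $|m|\le\sqrt N\le r$, then $|m-ru|^2\ge|m-\sqrt Nu|^2+(r-\sqrt N)^2$. Therefore $\overline M_N$ is at most the maximum over $\ell$ in the statement, multiplied by

$$\int_0^\infty r\,e^{\beta r-p(r-\sqrt N)_+^2/2}\,dr\le e^{CN^{3/4}}.\qquad∎$$
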